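\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Proof of the Optimality Conditions
for the Parabolic Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Sidi Ammi and Torres derived necessary optimality conditions for a
quasilinear system that models oil recovery in a plane domain. We
prove these conditions from one duality identity, without Lagrange
multipliers and without solving the linearized state system. The
proof applies to optimal solutions of class $W^{2,1}_{2q}$, $q>1$,
and needs only a $C^1$ diffusion matrix with positive diagonal. We
make this positivity assumption explicit and correct a factor $2$ in
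the original statement.
\end{abstract}


\section{Introduction}

Let $\Omega\subset\mathbb{R}^2$ be a bounded domain with $C^2$
boundary, and let $Q_T=\Omega\times(0,T)$. The dead oil isotherm
system is
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
 & \text{in } Q_T,\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f & \text{in } Q_T,\\
u=p=0 & \text{on } \partial\Omega\times(0,T),\\
u|_{t=0}=u_0,\quad p|_{t=0}=p_0 .
\end{cases}
\end{equation}
It describes the displacement of oil by water in a porous medium.
Here $u$ is the reduced oil saturation, $p$ is the global pressure,
and the source $f$ is the control. Given targets $U$, $P$ and
constants $q_0>1$, $\beta_1,\beta_2>0$, one minimizes
\begin{equation}
\label{J}
J(u,p,f)=\frac12\|u-U\|_2^2+\frac12\|p-P\|_2^2
+\frac{\beta_1}{2}\|f\|_{2q_0}^{2q_0}
+\frac{\beta_2}{2}\|\partial_t f\|_2^2 ,
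\end{equation}
where $\|\cdot\|_r$ is the norm of $L^r(Q_T)$.

Sidi Ammi and Torres studied existence and regularity of minimizers
in \cite{ST1}, and gave the optimality system in \cite{ST2}. Their
derivation follows the Lagrangian method of \cite{BBT,LS} and has
four stages. They differentiate the state operator, show that its
derivative is onto, apply an abstract multiplier rule, and identify
the multipliers with a regular solution of the adjoint system.
Solonnikov's $L^r$ theory of parabolic systems is invoked three
times. The same scheme was later used for the discrete \cite{ST3} and
stationary \cite{SMT} problems. For scalar quasilinear equations it
is customary to differentiate the control-to-state map instead, which
also rests on the linearized equation; see, e.g., \cite{BN,LWZ}.

We give a proof that needs none of the four stages, and no derivative
of the state with respect to the control. An $L^2$ energy estimate
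solves the adjoint system for an arbitrary first-order coefficient in
$L^4$. For a suitable choice of this coefficient, the difference of
two states satisfies an exact duality identity, \eqref{dual} below.
One test function in this identity gives the a priori bound that
produces admissible variations. A second test function gives the
optimality condition. The only result on parabolic solvability that
we quote is the classical one for a single linear equation.

The result, Theorem~\ref{main}, concerns minimizers with
$u,p\in W^{2,1}_{2q}(Q_T)$, $q>1$, which is the setting of
\cite{ST2}. It assumes $\varphi\in C^2$ and $g,d\in C^1$, whereas the
proof in \cite{ST2} also uses $\varphi'''$ and $g''$. Two corrections
to the statement in the arXiv version of \cite{ST2} are necessary.
The parabolicity condition $\varphi'>0$, used there tacitly, must be
assumed along the optimal state (Remark~\ref{rem:par}). Also, the
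coefficient $2q_0\beta_1$ in the equation for the control should be
$q_0\beta_1$ (Remark~\ref{rem:two}).

The devices that we combine are known. Ito, Kunisch and Peichl
\cite{IKP} showed, in shape optimization, how to differentiate a cost
when the state is only known to be Lipschitz in the parameter. Adjoint
equations with averaged coefficients belong to Holmgren's duality
method for uniqueness, and are the basis of Sturm's averaged adjoint
method; see \cite{LaS}. The radial truncation in the fixed point
argument is Schaefer's \cite{Sch}. Ladyzhenskaya's inequality is
combined with Gronwall's lemma in the way familiar from the plane
Navier--Stokes equations, as it is in \cite{ST1}.


\section{Preliminaries}

This section fixes the setting and lists the classical facts used in
\S\ref{sec:MR}.

\subsection{Notation and Functional Spaces}

Fix $q>1$. As usual, $W_r^{2,1}(Q_T)$ consists of the functions $v$
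with $v$, $\nabla v$, $\nabla^2v$, $\partial_tv\in L^r(Q_T)$. We set
\begin{align*}
W&=\{v\in W_{2q}^{2,1}(Q_T): v|_{\partial\Omega}=0\},
\qquad W_0=\{v\in W: v|_{t=0}=0\},\\
Y&=\{y\in W_2^{2,1}(Q_T): y|_{\partial\Omega}=0,\ y|_{t=T}=0\},\\
Z&=\{e\in C(\bar Q_T): \nabla e\in L^{4q}(Q_T)\},\\
\Upsilon&=\{f\in L^{2q}(Q_T): \partial_tf\in L^2(Q_T)\}.
\end{align*}
These are Banach spaces with their natural norms, and we use the same
symbols for vector and matrix valued functions. The norm of
$L^r(\Omega)$ is $\|\cdot\|_{r,\Omega}$. If $v=(v_1,v_2)$, then
$\nabla v$ is the matrix with rows $\nabla v_1$, $\nabla v_2$. The
divergence acts on rows, and a colon denotes the Euclidean scalar
product of matrices.

\subsection{Classical Estimates}

\emph{The embedding $W\subset Z$ is compact.} Indeed, since $2q>2$,
the space $W$ embeds in a H\"older space on $\bar Q_T$
\cite[Ch.~II, Lemma~3.3]{LSU}, hence compactly in $C(\bar Q_T)$. The
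Gagliardo--Nirenberg inequality
$\|\nabla v\|_{4q}^2\le c\|v\|_\infty\|v\|_W$ then takes care of the
gradient.

Let $y\in Y$. The function $t\mapsto\|\nabla y\|_{2,\Omega}^2$ is
absolutely continuous, with derivative
$-2\int_\Omega\partial_ty\,\Delta y$. Elliptic regularity and
Ladyzhenskaya's inequality give, for almost every $t$,
\begin{equation}
\label{lady}
\|y\|_{W_2^2(\Omega)}\le c\|\Delta y\|_{2,\Omega},\qquad
\|\nabla y\|_{4,\Omega}^2
\le c\|\nabla y\|_{2,\Omega}\|\Delta y\|_{2,\Omega}.
\end{equation}
In particular, $\|\nabla y\|_4\le c\|y\|_Y$.

\begin{lemma}[{\cite[Ch.~IV, Theorem~9.1]{LSU}}]
\label{scalar}
If $a\in C(\bar Q_T)$ is positive and $b\in L^{4q}(Q_T)$, then the
scalar operator $\partial_t-a\Delta+b\cdot\nabla$ is an isomorphism
of $W_0$ onto $L^{2q}(Q_T)$. The backward heat operator
$\partial_t+\Delta$ is an isomorphism of $Y$ onto $L^2(Q_T)$.
\end{lemma}

The integrability of $b$ required in \cite{LSU} holds because
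$4q>\max(2q,4)$.

\subsection{Optimal Solutions and Hypotheses}

As in \cite[\S3]{ST2}, the problem is set in
$W\times W\times\Upsilon$. A triple $(u,p,f)$ in this space is
\emph{admissible} if it solves \eqref{P} and has finite cost. It is
\emph{optimal} if it minimizes $J$ among admissible triples.

One may also minimize over a larger class of weak solutions, as in
\cite{ST1}. A minimizer in that class with $\bar u,\bar p\in W$ is a
fortiori optimal in our sense. This membership, with $q=q_0$, is the
regularity statement \cite[Theorem~4.1]{ST1} that \cite{ST2} takes as
its starting point. We do not reprove it, and no proof below uses it.

Our hypotheses on the data and on the triple $(\bar u,\bar p,\bar f)$
under study are:
\begin{description}
\item[(A1)] $\varphi\in C^2(\mathbb{R})$, $g,d\in C^1(\mathbb{R})$,
and $U,P\in L^2(Q_T)$.
\item[(A2)] $\varphi'(\bar u)>0$ and $d(\bar u)>0$ on $\bar Q_T$.
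\end{description}

\begin{remark}
\label{rem:par}
The assumptions of \cite{ST2} imply (A1) and $d>0$. As printed, they
put a positive lower bound on $\varphi$ rather than on $\varphi'$.
However, the proof there applies parabolic theory to an equation with
leading coefficient $\varphi'(\bar u)$, so it needs (A2). Without
(A2) the conclusion can fail. Take $\varphi=d=U=1$ and
$g=P=u_0=p_0=0$. Then $u=0$ for every control, so $(0,0,0)$ is
optimal. The first equation of \eqref{adj} and its terminal condition
force $\bar e_1=T-t$, which does not vanish on $\partial\Omega$.
\end{remark}


\section{Main Results}
\label{sec:MR}

Throughout this section $(\bar u,\bar p,\bar f)$ is an admissible
triple and (A1), (A2) hold. Put $\bar v=(\bar u,\bar p)$ and
\[
A(r)=\begin{pmatrix}\varphi'(r)&g(r)\\0&d(r)\end{pmatrix},
\qquad \bar A=A(\bar u).
\]
For a scalar $e\in Z$ and a $2\times2$ matrix $B\in L^4(Q_T)$, define
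linear operators on pairs of functions by
\begin{align*}
L_ev&=\partial_tv-\dv\left(A(\bar u+e)\nabla v\right),\\
M_By&=\partial_ty+\dv\left(\bar A^{\top}\nabla y\right)
-(B:\nabla y,\,0).
\end{align*}
If $z=(e,w)\in W_0$, then $\bar v+z$ solves \eqref{P} with control
$f$ exactly when $L_e(\bar v+z)=(0,f)$. In particular,
$L_0\bar v=(0,\bar f)$.

\subsection{Admissible Variations}

\begin{theorem}
\label{var}
Let $h\in C^1(\bar Q_T)$. For every real $s$ near $0$ there is
$z_s=(e_s,w_s)\in W_0$ such that $(\bar v+z_s,\bar f+sh)$ is
admissible and, as $s\to0$,
\[
\|z_s\|_2=O(|s|),\qquad \|z_s\|_Z\to0 .
\]
\end{theorem}

Two lemmas prepare the proof. They are used again in \S\ref{sec:NOC}.

\begin{lemma}
\label{energy}
For every $B\in L^4(Q_T)$, the operator $M_B:Y\to L^2(Q_T)$ is an
isomorphism. The norm of its inverse is bounded when $\|B\|_4$ is
bounded.
\end{lemma}

\begin{proof}
Let $0\le\theta\le1$, $y\in Y$, and
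$k=(1-\theta)(\partial_t+\Delta)y+\theta M_By$. Then
\begin{equation}
\label{hom}
\partial_ty+A_\theta\Delta y=k+R,\qquad |R|\le b\,|\nabla y|,
\end{equation}
where $A_\theta=(1-\theta)I+\theta\bar A^\top$ and
$b=c|\nabla\bar u|+|B|\in L^4(Q_T)$. In particular, $M_B$ is bounded.
By Lemma~\ref{scalar} and the method of continuity
\cite[Theorem~5.2]{GT}, it suffices to prove $\|y\|_Y\le C\|k\|_2$,
with $C$ uniform in $\theta$ and for bounded $\|b\|_4$.

Let $D=\operatorname{diag}(\kappa,1)$. By (A2) we can choose
$\kappa\ge1$ and $0<\nu\le1$ so that
\[
D\xi\cdot\bar A^\top\xi
=\kappa\varphi'(\bar u)\xi_1^2+g(\bar u)\xi_1\xi_2+d(\bar u)\xi_2^2
\ge\nu|\xi|^2
\]
on $\bar Q_T$ for all $\xi\in\mathbb{R}^2$. Then also
$D\xi\cdot A_\theta\xi\ge\nu|\xi|^2$. Set
$E(t)=\int_\Omega D\nabla y:\nabla y$. Multiplying \eqref{hom} by
$D\Delta y$, integrating over $\Omega$ and using \eqref{lady}, we get
\[
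-\tfrac12E'+\nu\|\Delta y\|_{2,\Omega}^2
\le c\|k\|_{2,\Omega}\|\Delta y\|_{2,\Omega}
+c\|b\|_{4,\Omega}E^{1/4}\|\Delta y\|_{2,\Omega}^{3/2}.
\]
By Young's inequality,
\[
-E'+\nu\|\Delta y\|_{2,\Omega}^2
\le c\|k\|_{2,\Omega}^2+c\|b\|_{4,\Omega}^4E .
\]
Since $E(T)=0$ and $\int_0^T\|b\|_{4,\Omega}^4\,dt=\|b\|_4^4$,
Gronwall's lemma gives $\sup E+\|\Delta y\|_2^2\le C\|k\|_2^2$. Now
\eqref{lady} bounds $y$ in $L^2(0,T;W_2^2(\Omega))$ and $\nabla y$ in
$L^4(Q_T)$, and then \eqref{hom} bounds $\partial_ty$ in $L^2(Q_T)$.
\end{proof}

\begin{lemma}
\label{duality}
Suppose that $z=(e,w)\in W_0$, $\lambda\in[0,1]$ and
$k\in L^2(Q_T)$ satisfy $L_{\lambda e}(\bar v+z)=(0,\bar f+k)$. Put
\begin{equation}
\label{B}
B=\Big(\int_0^\lambda A'(\bar u+\tau e)\,d\tau\Big)\nabla(\bar v+z).
\end{equation}
Then
\begin{equation}
\label{dual}
\int_{Q_T}z\cdot M_By=-\int_{Q_T}k\,y_2
\qquad\text{for all } y=(y_1,y_2)\in Y.
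\end{equation}
If also $\|z\|_W\le1$, then $\|z\|_2\le C\|k\|_2$, with $C$
independent of $z$, $\lambda$ and $k$.
\end{lemma}

\begin{proof}
We have $eB=\left(A(\bar u+\lambda e)-\bar A\right)\nabla(\bar v+z)$.
Subtracting $L_0\bar v=(0,\bar f)$ from the equation for $\bar v+z$
therefore gives
\[
\partial_tz-\dv\left(\bar A\nabla z+eB\right)=(0,k).
\]
Multiply by $y$ and integrate by parts to obtain \eqref{dual}. This
is legitimate because $\bar A^\top\nabla y$ belongs to
$L^2(0,T;W_2^1(\Omega))$ and $B:\nabla y$ to $L^2(Q_T)$. There are no
boundary terms, since $z\in W_0$ and $y\in Y$.

If $\|z\|_W\le1$, the embedding $W\subset Z$ bounds $\|B\|_4$ by a
fixed constant. Taking $y=M_B^{-1}z$ in \eqref{dual} and using
Lemma~\ref{energy}, we find
$\|z\|_2^2\le\|k\|_2\|y\|_2\le C\|k\|_2\|z\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{var}]
The operator $L_0:W_0\to L^{2q}(Q_T)$ is an isomorphism, because
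$\bar A$ is triangular: apply Lemma~\ref{scalar} to the second
equation and then to the first. Moreover,
\[
L_ev=\partial_tv-A(\bar u+e)\Delta v
-\sum_{i=1}^2\partial_{x_i}(\bar u+e)\,A'(\bar u+e)\,\partial_{x_i}v .
\]
Since $A\in C^1$, H\"older's inequality shows that
$L_e:W\to L^{2q}(Q_T)$ depends continuously on $e\in Z$ in operator
norm. So for small $e$ the linear equation
\[
L_e(\bar v+z)=(0,\bar f+sh)
\]
has a unique solution $z=S(e,s)\in W_0$. The map $S=(S_1,S_2)$ is
continuous, and $S(0,0)=0$. Choose $\rho>0$ such that $S(e,s)$ is
defined and $\|S(e,s)\|_W\le1$ whenever $\|e\|_Z\le\rho$ and
$|s|\le\rho$.

Let $\lambda(e)=\rho/\max(\rho,\|e\|_Z)$ and $|s|\le\rho$. The map
$e\mapsto S_1(\lambda(e)e,s)$ is continuous from $Z$ to $Z$, and its
range is relatively compact. By Schauder's theorem it has a fixed
point $e_s$. Then $z_s=S(\lambda(e_s)e_s,s)$ has first component
$e_s$, so Lemma~\ref{duality} applies with $\lambda=\lambda(e_s)$ and
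$k=sh$. It gives $\|z_s\|_2\le C|s|$. As the $z_s$ lie in a compact
subset of $Z$, it follows that $z_s\to0$ in $Z$. Hence
$\lambda(e_s)=1$ for small $s$, which means that $\bar v+z_s$ solves
\eqref{P} with control $\bar f+sh$. This control belongs to
$\Upsilon$, and the cost is finite.
\end{proof}

\subsection{Necessary Optimality Conditions}
\label{sec:NOC}

\begin{theorem}
\label{main}
Let $(\bar u,\bar p,\bar f)\in W\times W\times\Upsilon$ be optimal,
and assume (A1) and (A2). Then there is a unique pair
$\bar e_1,\bar p_1\in W_2^{2,1}(Q_T)$ such that
\begin{equation}
\label{adj}
\begin{aligned}
&\partial_t\bar e_1+\dv\left(\varphi'(\bar u)\nabla\bar e_1\right)
-\varphi''(\bar u)\nabla\bar u\cdot\nabla\bar e_1\\
&\qquad\qquad-g'(\bar u)\nabla\bar p\cdot\nabla\bar e_1
-d'(\bar u)\nabla\bar p\cdot\nabla\bar p_1=\bar u-U,\\
&\partial_t\bar p_1+\dv\left(d(\bar u)\nabla\bar p_1\right)
+\dv\left(g(\bar u)\nabla\bar e_1\right)=\bar p-P,\\
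&\bar e_1|_{\partial\Omega}=\bar p_1|_{\partial\Omega}=0,\qquad
\bar e_1|_{t=T}=\bar p_1|_{t=T}=0 ,
\end{aligned}
\end{equation}
and the optimal control satisfies
\begin{equation}
\label{ctrl}
-\beta_2\,\partial_t^2\bar f+q_0\beta_1|\bar f|^{2q_0-2}\bar f=\bar p_1,
\qquad
\partial_t\bar f|_{t=0}=\partial_t\bar f|_{t=T}=0 .
\end{equation}
Here $\partial_t^2\bar f\in L^\sigma(Q_T)$ with
$\sigma=2q_0/(2q_0-1)$, and the traces of $\partial_t\bar f$ are
taken in $L^\sigma(\Omega)$.
\end{theorem}

\begin{proof}
Put $\bar B=A'(\bar u)\nabla\bar v$. Its rows are
$\varphi''(\bar u)\nabla\bar u+g'(\bar u)\nabla\bar p$ and
$d'(\bar u)\nabla\bar p$. So \eqref{adj} says that
$\bar y=(\bar e_1,\bar p_1)$ belongs to $Y$ and
\[
M_{\bar B}\,\bar y=(\bar u-U,\ \bar p-P).
\]
By Lemma~\ref{energy} there is exactly one such $\bar y$.

Fix $h\in C^1(\bar Q_T)$ and take $z_s$ from Theorem~\ref{var}. Let
$B_s$ be the matrix \eqref{B} for $z=z_s$ and $\lambda=1$. Since
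$z_s\to0$ in $Z$ and $A'$ is continuous, $B_s\to\bar B$ in
$L^4(Q_T)$. Identity \eqref{dual} with $y=\bar y$ gives
\[
\int_{Q_T}z_s\cdot(\bar u-U,\ \bar p-P)
=-s\int_{Q_T}h\,\bar p_1+\int_{Q_T}e_s\,(B_s-\bar B):\nabla\bar y .
\]
The last integral is bounded in modulus by
$\|e_s\|_2\|B_s-\bar B\|_4\|\nabla\bar y\|_4=o(|s|)$. Also,
$\|z_s\|_2^2=O(s^2)$. Expanding \eqref{J}, we obtain
\begin{multline*}
J(\bar v+z_s,\bar f+sh)-J(\bar v,\bar f)\\
=s\int_{Q_T}\Big(\beta_2\,\partial_t\bar f\,\partial_th
+\big(q_0\beta_1|\bar f|^{2q_0-2}\bar f-\bar p_1\big)h\Big)+o(|s|).
\end{multline*}
The left side is nonnegative for both signs of $s$, so the integral
vanishes.

Taking $h$ with compact support gives the differential equation in
\eqref{ctrl}. Since $\bar f\in L^{2q_0}(Q_T)$ and $\sigma<2$, this
equation shows that
$\partial_t\bar f\in W_\sigma^1(0,T;L^\sigma(\Omega))$. For general
$h$, integration by parts in $t$ now leaves
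$\big[\int_\Omega\partial_t\bar f\,h\,dx\big]_{t=0}^{t=T}=0$, which
gives the two endpoint conditions.
\end{proof}

\begin{remark}
\label{rem:two}
In \cite{ST2}, equation \eqref{ctrl} is printed with $2q_0\beta_1$ in
place of $q_0\beta_1$. That is what Theorem~\ref{main} gives when the
third term of \eqref{J} has weight $\beta_1$ instead of $\beta_1/2$.
For the cost \eqref{J} itself, \eqref{ctrl} and the uniqueness of
$\bar p_1$ show that the printed equation holds only if $\bar f=0$.
\end{remark}


\end{document}
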